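\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{defn}[thm]{Definition}

\newcommand{\HYBRID}{\ensuremath{\mathsf{HYBRID}}\xspace}
\newcommand{\LOCAL}{\ensuremath{\mathsf{LOCAL}}\xspace}
\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\SOME}{\ensuremath{\mathsf{SOME}}\xspace}
\newcommand{\ALL}{\ensuremath{\mathsf{ALL}}\xspace}
\newcommand{\tilO}{\widetilde{O}}
\newcommand{\tilOm}{\widetilde{\Omega}}
\newcommand{\tilT}{\widetilde{\Theta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rad}{rad}

\title{Near-Tight Bounds for Diameter, Radius and Eccentricities\\ in the Hybrid Network Model}
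\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \HYBRID model, nodes communicate without bandwidth limits over the edges of a local graph, and each node may also exchange $O(\log n)$ short messages per round with arbitrary nodes. Kuhn and Schneider [PODC '20] solved all pairs shortest paths in $\tilO(\sqrt n)$ rounds and proved that the diameter requires $\tilOm(n^{1/3})$ rounds. We close this gap. Computing the diameter or the radius takes $\tilT(\sqrt n)$ rounds, even on unweighted graphs and even with additive error $1$.

For polynomially bounded weights we determine the randomized complexity of every constant approximation ratio $\alpha \neq 2$, up to polylogarithmic factors. Diameter and radius take $\tilT(\sqrt n)$ rounds for $\alpha<3/2$ and $\tilT(n^{1/3})$ rounds for $3/2\le\alpha<2$, whereas $\tilO(1)$ rounds were known to suffice for $\alpha>2$. The same holds for all eccentricities with $5/3$ in place of $3/2$.

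For unweighted graphs we give randomized algorithms that compute all eccentricities with additive error $2$ in $\tilO(n^{2/5})$ rounds and with additive error $4$ in $\tilO(n^{1/3})$ rounds. The second exponent is optimal: diameter and radius require $n^{1/3-o(1)}$ rounds for every additive error $n^{o(1)}$.
\end{abstract}

\section{Introduction}

Many networks offer two kinds of links. Nearby devices are joined by links of high bandwidth, while a shared infrastructure lets any two devices talk at a low rate. Among the first things one wants to know about the local part of such a network are its extremal distances: how far apart two nodes can be (the diameter), how far a given node is from the node farthest from it (its eccentricity), and how small that distance is for the best placed node (the radius).

\paragraph{The Hybrid Network Model.}
We work in the \HYBRID model of Augustine et al.~\cite{AHKSS20}. There are $n$ nodes with identifiers $[n]=\{1,\dots,n\}$, which form a connected local graph $G=(V,E)$. A node initially knows its incident edges and has unlimited computing power. Time proceeds in synchronous rounds. In a round, a node may send a message of any size to each neighbor in $G$ (the \emph{local network}). It may also send and receive $O(\log n)$ messages of $O(\log n)$ bits to and from arbitrary nodes (the \emph{global network}).

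\paragraph{Extremal Distances in the \HYBRID Model.}
The all pairs shortest paths problem (APSP) has complexity $\tilT(\sqrt n)$.\footnote{The notations $\tilO$, $\tilOm$ and $\tilT$ suppress factors polylogarithmic in $n$.} The upper bound is due to Kuhn and Schneider~\cite{KS20}. The lower bound~\cite{AHKSS20} rests on the size of the output, since one node has to learn $\Omega(n)$ bits. That argument says nothing about the diameter, which is a single number. For the diameter, Kuhn and Schneider proved a lower bound of $\tilOm(n^{1/3})$, which applies to exact computation on unweighted graphs and to $(2-\eps)$-approximation on weighted graphs.

Later work found various approximations in $\tilO(n^{1/3})$ rounds or fewer~\cite{CLP21a,CLP21b,AG21,CHLS24}. To our knowledge, however, the exponent remained undetermined between $1/3$ and $1/2$, both for the exact diameter and for every ratio below $2$ on general weighted graphs.

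\subsection{Contributions}

Our algorithms are randomized and succeed with high probability (w.h.p.). Our lower bounds hold for all sufficiently large $n$, for algorithms that use public randomness and succeed with probability $2/3$. Table~\ref{tab:results} gives an overview.

The first result is that the diameter is as hard as APSP, up to polylogarithmic factors. In the graphs of~\cite{KS20}, two halves are joined by $k$ long paths and the input is stored on the $k^2$ pairs of endpoints. In Section~\ref{sec:lb} we store it between the endpoints and $\Theta(n)$ further nodes instead. This forces $\Theta(n)$ instances of set disjointness through the same $k$ paths.

\begin{thm}\label{thm:exact}
Computing the diameter or the radius of an unweighted graph takes $\Omega(\sqrt n/\log n)$ rounds in the \HYBRID model, even if additive error $1$ is allowed.
\end{thm}

We then locate the approximation ratio at which the problems become easier than APSP. In Section~\ref{sec:weighted} we give one estimate that attains this ratio for diameter, radius and eccentricities simultaneously.

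\begin{thm}\label{thm:weighted}
Let $\theta=3/2$ for the diameter and radius problems, and $\theta=5/3$ for the eccentricities problem. On graphs with polynomially bounded weights and for constant $\alpha$, the complexity of computing an $\alpha$-approximation in the \HYBRID model is
\begin{itemize}
\item $\tilT(\sqrt n)$ if $1\le\alpha<\theta$,
\item $\tilT(n^{1/3})$ if $\theta\le\alpha<2$,
\item $\tilO(1)$ if $\alpha>2$.
\end{itemize}
Weights up to $n^2$ suffice for the lower bounds.
\end{thm}

The new parts are the lower bounds in the first item, the upper bounds in the second item, and the lower bound for the radius in the second item. The other bounds in these two items come from~\cite{KS20}. The third item follows by combining~\cite{CHLS24} and~\cite{ACDEV20}.

On unweighted graphs, $\tilO(n^{1/3})$ rounds give much more accuracy. A $(1+\eps)$-approximation in $\tilO(n^{1/3}/\eps)$ rounds was known~\cite{CLP21a}. In Section~\ref{sec:additive} we reduce the error to an additive constant. In particular, the error $1$ in Theorem~\ref{thm:exact} cannot be raised to $2$.

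\begin{thm}\label{thm:additive}
All eccentricities of an unweighted graph, and hence its diameter and radius, can be computed w.h.p.\ in the \HYBRID model with additive error $4$ in $\tilO(n^{1/3})$ rounds, and with additive error $2$ in $\tilO(n^{2/5})$ rounds.
\end{thm}

In Section~\ref{sec:lb-additive} we show that no larger constant error, and indeed no subpolynomial error, lowers the exponent below $1/3$.

\begin{thm}\label{thm:lb-additive}
There is a constant $\eta>0$ such that for every integer $0\le\beta\le n^{\eta}$, computing the diameter or the radius of an unweighted graph with additive error $\beta$ takes at least $n^{1/3}/2^{O(\sqrt{\log n\,\log(\beta+2)})}$ rounds in the \HYBRID model.
\end{thm}

Theorem~\ref{thm:additive} and the construction behind Theorem~\ref{thm:exact} also give the right dependence on $\eps$ when $\eps$ is small.

\begin{cor}\label{cor:eps}
On unweighted graphs, $(1+\eps)$-approximations of diameter, radius and all eccentricities can be computed w.h.p.\ in $\tilO(n^{1/3}+1/\eps)$ rounds. For $n^{-1/2}\le\eps\le n^{-1/3}$ this is optimal up to polylogarithmic factors.
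\end{cor}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Graphs & Error & Previous bounds & With this paper\\
\midrule
unweighted & exact & $\tilOm(n^{1/3})$, $\tilO(\sqrt n)$ \cite{KS20} & $\tilT(\sqrt n)$\\
 & additive $1$ & $\tilO(\sqrt n)$ \cite{KS20} & $\tilT(\sqrt n)$\\
 & additive $2$ or $3$ & $\tilO(\sqrt n)$ \cite{KS20} & at least $n^{1/3-o(1)}$, $\tilO(n^{2/5})$\\
 & additive $4$ to $n^{o(1)}$ & $\tilO(\sqrt n)$ \cite{KS20} & $n^{1/3\pm o(1)}$\\
\midrule
weighted & ratio in $[1,3/2)$ & $\tilOm(n^{1/3})$, $\tilO(\sqrt n)$ \cite{KS20} & $\tilT(\sqrt n)$\\
 & ratio in $[3/2,2)$ & $\tilOm(n^{1/3})$, $\tilO(\sqrt n)$ \cite{KS20} & $\tilT(n^{1/3})$\\
 & ratio $2$ & $\tilO(n^{1/3})$ \cite{CLP21a} & unchanged\\
 & ratio above $2$ & $\tilO(1)$ \cite{CHLS24} & unchanged\\
\bottomrule
\end{tabular}
\caption{Round complexity of the diameter problem. All ratios are constants.}
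\label{tab:results}
\end{table}

We do not determine the complexity for ratio exactly $2$, which is a question of~\cite{CLP21a,CLP21b}, or for additive errors $2$ and $3$. We also prove no polynomial lower bound for a constant ratio $\alpha>1$ on unweighted graphs.

\subsection{Related Work}

\paragraph{Hybrid Communication Networks.}
Censor-Hillel, Leitersdorf and Polosukhin~\cite{CLP21a} observed that nodes with large neighborhoods can learn more than others, and organized nodes into tiers accordingly. In $\tilO(n^{1/3})$ rounds they compute exact distances from $n^{2/3}$ random or $n^{1/3}$ arbitrary sources, a $2$-approximation of the weighted diameter and a $3$-approximation of weighted eccentricities. Our Section~\ref{sec:regions} builds on their tiers and on the helper sets and token routing of~\cite{KS20}. Anagnostides and Gouleakis~\cite{AG21} proved an $\tilOm(n^{1/3})$ bound for the exact unweighted radius and for a $(3/2-\eps)$-approximation of the weighted radius. They also gave a $3/2$-approximation of the diameter in $\tilO(n^{1/3})$ rounds for graphs of polylogarithmic maximum degree. Chang et al.~\cite{CHLS24} compute $(1+\eps)$-approximate single source distances in $\tilO(1)$ rounds.

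\paragraph{Local Communication Networks.}
In \CONGEST, the exact diameter needs $\tilOm(n)$ rounds~\cite{FHW12}, and so does a $(2-\eps)$-approximation on weighted graphs~\cite{HP15}. As APSP takes $\tilO(n)$ rounds there~\cite{BN19}, the middle regime of Theorem~\ref{thm:weighted} has no counterpart in that model. We use the bit gadget of Abboud, Censor-Hillel and Khoury~\cite{ACK16}, in the vector form of~\cite{BK18,ACDEV20}. Those reductions use vectors of logarithmic dimension and force $\tilT(n)$ bits of communication, which the global network carries in $\tilO(1)$ rounds. We need polynomial dimension and therefore reduce from the Tribes function~\cite{JKS03}. Ancona et al.~\cite{ACDEV20} introduced this function to \CONGEST lower bounds in order to treat $(2-\eps)$-approximations of the radius. Our bound for that problem adapts their idea.

\paragraph{Sequential Algorithms and Spanners.}
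The ratios $3/2$ and $5/3$ are familiar from sequential algorithms~\cite{ACIM99,RV13,CLRSTV14} and conditional lower bounds~\cite{RV13,AVW16}. We borrow the small gadgets of the latter. Our weighted estimate follows the usual case distinction of the former, on whether a node is close to a random sample. The sparse subgraphs in Section~\ref{sec:additive} use the clustering step of additive spanners~\cite{ACIM99,DHZ00}. Section~\ref{sec:lb-additive} is built around the graphs with which Abboud and Bodwin~\cite{AB17} proved that the exponent $4/3$ for additive spanners is tight.

\subsection{Preliminaries}

\paragraph{General Definitions.}
The graph $G$ is undirected and has positive integer weights bounded by a polynomial in $n$. It is \emph{unweighted} if all weights are $1$. We write $d(u,v)$ for the distance and $d_h(u,v)$ for the least weight of a $u$-$v$-path with at most $h$ edges ($\infty$ if there is none). The ball $B_h(v)$ consists of the nodes within $h$ hops of $v$. For the analysis we fix a shortest path $P_{uv}$ for every pair $u,v$. Let
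\[
e(v):=\max_{w\in V}d(v,w),\qquad \diam(G):=\max_{v\in V}e(v),\qquad \rad(G):=\min_{v\in V}e(v).
\]
A \emph{token} is a string of $O(\log n)$ bits. An event holds w.h.p.\ if it fails with probability at most $n^{-\kappa}$, for an arbitrarily large constant $\kappa$. The published results that we use are stated in Appendix~\ref{apx:tools}.

\paragraph{Problem Definitions.}
In the diameter (radius) problem, every node must output $\diam(G)$ (respectively $\rad(G)$). In the eccentricities problem, every node $v$ must output $e(v)$. An output $\tilde x$ for a value $x$ is an \emph{$\alpha$-approximation} if $x\le\tilde x\le\alpha x$. It has \emph{additive error $\beta$} if $x\le\tilde x\le x+\beta$.

A maximum, minimum or sum of one value per node can be made known to all nodes in $O(\log n)$ rounds, using a binary tree on the identifiers. Hence upper bounds for eccentricities carry over to diameter and radius, and lower bounds carry over in the other direction.

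\section{Routing Between Regions}\label{sec:regions}

Our algorithms cover $G$ by overlapping \emph{regions} of small hop diameter. A region pools the global bandwidth of its nodes and then acts as a single machine. Throughout Sections~\ref{sec:regions} to~\ref{sec:additive}, $T$ is an integer with $n^{1/3}\le T\le\sqrt n$, and we aim for $\tilO(T)$ rounds. Let $h:=\lceil\xi T\ln n\rceil$ for a large constant $\xi$. We assume that $n$ is large enough that $h<n$. Then $|B_h(v)|\ge h$ for all $v$.

\subsection{Computing Regions}

\begin{lem}\label{lem:regions}
In $\tilO(T)$ rounds we can w.h.p.\ partition $V$ into \emph{cores} such that the following holds. Call $R=\bigcup_{v\in K}B_h(v)$ the \emph{region} of the core $K$. Then every node lies in $O(\log n)$ regions, and any two nodes of a region are within $\tilO(T)$ hops in $G$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:ls} to the graph that joins any two nodes within $2h$ hops, and take the clusters as cores. One round on that graph costs $2h$ rounds on $G$. Two cores of the same color are more than $2h$ hops apart, so their regions are disjoint.
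\end{proof}

The \emph{home} of $v$ is the region whose core contains $v$. By flooding for $\tilO(T)$ rounds, all nodes of a region learn whatever any of them knows. We may therefore speak of what a region knows or computes. We name a region by the smallest identifier in its core.

The \emph{class} of $R$ is the power of two $c$ with $cT\le|R|<2cT$. If $m_c$ denotes the number of regions of class $c$, then for every class that occurs
\begin{equation}\label{eq:classes}
1\le c\le n/T\le T^2\qquad\text{and}\qquad m_c\,c=\tilO(n/T).
\end{equation}
Next, each node joins the \emph{skeleton} $M$ independently with probability $1/T$, as in~\cite{UY91,AHKSS20}. The nodes of $M\cap R$ are the \emph{portals} of $R$.

\begin{fact}\label{fct:skeleton}
W.h.p.\ the following statements hold. Any $h$ consecutive nodes of a path $P_{uv}$ include a node of $M$. Every ball $B_h(v)$ contains a node of $M$. A region of class $c$ has at most $4c$ portals, and $|M|\le 2T^2$.
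\end{fact}

\begin{proof}
A fixed set of $h$ nodes avoids $M$ with probability at most $e^{-h/T}\le n^{-\xi}$. By a Chernoff bound, a fixed set $R$ of at least $h$ nodes has more than $2|R|/T$ nodes in $M$ with probability at most $n^{-\xi/3}$. Take a union bound over the $O(n^3)$ sets involved.
\end{proof}

We assume these statements from now on. The names, sizes and portals of all regions amount to $\tilO(T^2)$ tokens, with $O(\log n)$ at each node. We make them public in $\tilO(T)$ rounds by Lemma~\ref{lem:dissemination}.

\subsection{Routing Protocol}

The \emph{budget} of a region of class $c$ is $\tilO(cT^2)$ tokens. The hidden factor may be any fixed polylogarithmic function known to all nodes.

\begin{lem}\label{lem:routing}
Each of the following tasks takes $\tilO(T)$ rounds w.h.p. In (b) and (c), $\mathcal T_1,\mathcal T_2,\dots$ are publicly known, pairwise disjoint sets of regions of class at least $c$.
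\begin{enumerate}
\item[(a)] Delivering tokens between regions, if senders know the destinations and no region sends or receives more than its budget.
\item[(b)] Making a set of $\tilO(cT^2)$ tokens known to all regions of $\mathcal T_i$, for all $i$ at once, if no region contributes more than its budget to these sets in total.
\item[(c)] Making the entrywise maximum of vectors of length $\tilO(cT^2)$, one from each region of $\mathcal T_i$, known to all regions of $\mathcal T_i$, for all $i$ at once.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Number the $O(n\log n)$ pairs $(R,v)$ with $v\in R$ consecutively, region by region, and call the numbers \emph{addresses}. The interval of addresses of each region is public, and each node knows its own addresses. Address $j$ is \emph{managed} by node $1+(j\bmod n)$. A node owns and manages $O(\log n)$ addresses, so all nodes can report their identifiers to the managers of their addresses in $O(1)$ rounds.

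Choose $\tau=\tilO(T)$ such that each region $R$ sends and receives at most $\tau|R|$ tokens. Each region spreads its outgoing tokens evenly over its nodes, after which a node holds $O(\tau\log n)$ tokens. Every token independently picks a uniform step in $[\tau]$ and a uniform address of its destination. In that step it travels to the manager of the address and then to its owner. In a given step, an address is picked by at most one token in expectation. Thus each node sends, relays and receives $O(\log n)$ tokens in expectation. By Chernoff and union bounds, the same holds w.h.p.\ for all nodes and steps.

(b) Use (a) to gather the tokens for $\mathcal T_i$ at its first region. Each further use of (a) doubles the number of regions of $\mathcal T_i$ that know them.

(c) Combine the vectors in pairs by $O(\log n)$ uses of (a), and then apply (b).
\end{proof}

\subsection{Exact Distances from Many Sources}

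For random sources and $T=n^{1/3}$, the next lemma is due to~\cite{CLP21a}. We also need it for sources that are crowded into a few regions, so we give a proof. It follows their idea of working from large neighborhoods down to small ones.

\begin{lem}\label{lem:mssp}
Let $G$ be weighted and let $Q$ be any set of $O(T^2)$ nodes. In $\tilO(T)$ rounds, w.h.p.\ every node $v$ learns $d(s,v)$ for all $s\in Q$.
\end{lem}

\begin{proof}
Make $Q$ public by Lemma~\ref{lem:dissemination}. For $z\in M\cup Q$ and $p\in M\cap B_h(z)$, the home of $z$ creates an arc $(z,p)$ of weight $d_h(z,p)$. Let $H_c$ be the directed graph of all arcs created by regions of class at most $c$. Its out-degrees are at most $4c$, so it has $O(cT^2)$ arcs. By the same count, no region creates more arcs than its budget. For every $c$, we use Lemma~\ref{lem:routing}(b) to make $H_c$ known to all regions of class at least $c$.

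Let $M_c$ be the set of portals of regions of class at least $c$. We claim that for $s\in Q$ and $p\in M$,
\begin{equation}\label{eq:tiers}
d(s,p)=\min\Big\{d_{H_c}(s,p),\ \min_{q\in M_{2c}}\big(d(s,q)+d_{H_c}(p,q)\big)\Big\}.
\end{equation}
Every finite term on the right is the weight of a walk between $s$ and $p$, so it suffices to find a term that equals $d(s,p)$. This is trivial if $s=p$. Otherwise let $z_0=s$, and let $z_1,\dots,z_j=p$ be the skeleton nodes that follow $s$ on $P_{sp}$. Consecutive ones are joined by a shortest path with at most $h$ edges.

Suppose that some $z_i$ with $i\ge1$ lies in $M_{2c}$, and let $q$ be the last such node. The homes of all later ones have class at most $c$. Hence the arcs that lead back from $p$ to $q$ belong to $H_c$, and the term of $q$ equals $d(s,p)$. If there is no such node, then the homes of $z_1,\dots,z_j$ have class at most $c$. So does the home of $s$, because it contains $z_1$. Then $d_{H_c}(s,p)=d(s,p)$. This proves~\eqref{eq:tiers}.

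Now let $c$ run through the powers of two, from the largest class down to $1$. Let $\sigma_c$ be the sum of the classes of all regions of class at least $c$, so that $|M_c|\le4\sigma_c$. By a public rule, assign the sources to these regions such that a region of class $c'$ gets at most $\lceil|Q|c'/\sigma_c\rceil$ of them. The region in charge of $s$ obtains the distances from $s$ to $M_{2c}$ from the region that was in charge in the previous step. (In the first step $M_{2c}$ is empty.) It then computes the distances from $s$ to $M_c$ by~\eqref{eq:tiers}. A region of class $c'$ receives, and later passes on, at most
\[
\lceil|Q|c'/\sigma_c\rceil\cdot|M_c|\le4|Q|c'+|M|=O(c'T^2)
\]
tokens, so Lemma~\ref{lem:routing}(a) applies.

Since $M_1=M$, all values $d(s,p)$ are computed in the last step. Send each to the home of $p$, which again respects the budgets. After flooding, $v$ obtains $d(s,v)$ as the minimum of $d_h(s,v)$ and of $d(s,p)+d_h(p,v)$ over $p\in M\cap B_h(v)$. This is correct by Fact~\ref{fct:skeleton}.
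\end{proof}

\section{Multiplicative Approximations}\label{sec:weighted}

In this section $G$ is weighted and $T=\lceil n^{1/3}\rceil$. The idea is as follows. A node close to the skeleton has about the same eccentricity as a skeleton node, and we can compute those exactly. If two nodes are both far from the skeleton, then either they are far from each other or a shortest path between them avoids the skeleton. In the second case that path has few hops and is found over the local network.

Let $s_v$ be a skeleton node closest to $v$, and let $\rho(v):=d(v,s_v)$. Define
\begin{align}
f(v)&:=\max\Big\{\max_{s\in M}d(v,s),\ \max_{w\in V}\,\min\big\{d_h(v,w),\,\rho(v)+\rho(w)\big\}\Big\},\label{eq:f}\\
\tilde e(v)&:=\min\big\{2f(v)-\rho(v),\ e(s_v)+\rho(v)\big\}.\label{eq:estimate}
\end{align}

\begin{algorithm}[H]
\caption{\texttt{Weighted-Eccentricities}}\label{alg:weighted}
\begin{algorithmic}
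\State compute regions and skeleton, and apply Lemma~\ref{lem:mssp} with $Q=M$
\State make $e(s)$ public for all $s\in M$ \Comment{\textit{Lemma~\ref{lem:routing}(c)}}
\State flood the edges and the values $\rho(\cdot)$ for $3h$ rounds
\State make $\rho^*(s):=\max_{w\in B_h(s)}\rho(w)$ public for all $s\in M$ \Comment{\textit{Lemma~\ref{lem:dissemination}}}
\State $v$ outputs $\tilde e(v)$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:weighted-time}
Algorithm~\ref{alg:weighted} takes $\tilO(n^{1/3})$ rounds w.h.p., and every node $v$ can evaluate $\tilde e(v)$.
\end{lem}

\begin{proof}
The second line takes the entrywise maximum of vectors of length $|M|\le2T^2$ over all regions. So the runtime follows from the cited lemmas.

The only terms that $v$ does not see directly are those of nodes $w\notin B_h(v)$ in~\eqref{eq:f}. For these, $d_h(v,w)=\infty$, so $v$ only needs the maximum of $\rho$ outside $B_h(v)$. Every node is within $h$ hops of the skeleton. Hence $V\setminus B_h(v)$ is the union of $B_{3h}(v)\setminus B_h(v)$ and the balls $B_h(s)$ with $s\in M\setminus B_{2h}(v)$. Node $v$ knows the maximum of $\rho$ on each of these sets.
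\end{proof}

\begin{lem}\label{lem:weighted-ratio}
For all $v$ we have $e(v)\le\tilde e(v)\le\frac53e(v)$. Moreover, $\max_v\tilde e(v)\le\frac32\diam(G)$ and $\min_v\tilde e(v)\le\frac32\rad(G)$.
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:f-bounds}
\tfrac12\big(e(v)+\rho(v)\big)\le f(v)\le e(v).
\end{equation}
If $P_{vw}$ contains a skeleton node, then $d(v,w)\ge\rho(v)+\rho(w)$. If it does not, then $d(v,w)=d_h(v,w)$ by Fact~\ref{fct:skeleton}. This gives the upper bound. For the lower bound, let $w$ be farthest from $v$. Then $f(v)\ge\min\{e(v),\rho(v)+\rho(w)\}$. If this minimum is $e(v)$, we are done because $\rho(v)\le e(v)$. Otherwise we add $f(v)\ge\rho(v)+\rho(w)$ and $f(v)\ge d(v,s_w)\ge e(v)-\rho(w)$.

The triangle inequality gives $|e(v)-e(s_v)|\le\rho(v)$. Together with~\eqref{eq:f-bounds}, this shows that both terms in~\eqref{eq:estimate} are at least $e(v)$. Since a minimum is at most any weighted average,
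\begin{align*}
\tilde e(v)&\le\tfrac23\big(2e(v)-\rho(v)\big)+\tfrac13\big(e(v)+2\rho(v)\big)=\tfrac53e(v),\\
\tilde e(v)&\le\tfrac12\big(2\diam(G)-\rho(v)\big)+\tfrac12\big(\diam(G)+\rho(v)\big)=\tfrac32\diam(G).
\end{align*}
Finally, let $e(z)=\rad(G)$. Then $\tilde e(z)\le2\rad(G)-\rho(z)$ and $\tilde e(s_z)\le e(s_z)\le\rad(G)+\rho(z)$. The smaller of the two is at most $\frac32\rad(G)$.
\end{proof}

\section{Additive Approximations}\label{sec:additive}

In this section $G$ is unweighted. We first apply Lemma~\ref{lem:mssp} with $Q=M$, so that every node knows its distance to every skeleton node. We then estimate the distance of \emph{every} pair of nodes. Each estimate is computed somewhere in the network, and the endpoints only receive maxima. This is why the lower bound for APSP does not apply.

For intuition, let $T=n^{1/3}$ and suppose that all regions have class $c$, so that there are about $T^2/c$ of them. The distances from a core to its portals fill $c^2T$ tokens. With additive error $2$, we compress them to a sketch of $c^{3/2}T$ tokens. A region can receive $T/\sqrt c$ sketches within its budget, and can thus handle $T^2/c$ pairs of regions. All regions together handle $(T^2/c)^2$ pairs, which is just enough. The main difficulty is that classes differ. A few large regions may be unable to receive all small sketches, while their own sketches are too big for the small regions. We will see that in this case Lemma~\ref{lem:mssp} can do part of the work.

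\subsection{Sketching a Region}

\begin{lem}\label{lem:sparse}
Let $R$ be a region of class $c$ and let $1\le\Delta\le T$. The region can compute a subgraph $F$ of $G[R]$ with $O(cT\Delta)$ edges and a set $Z\subseteq R$ of $O(cT/\Delta)$ nodes with the following property. For every $u$ in the core and every $p\in M\cap B_h(u)$, some $z\in Z$ satisfies $d_F(u,z)+d(z,p)\le d(u,p)+2$.
\end{lem}

\begin{proof}
Initially all nodes of $R$ are unmarked. While some node $z$ has at least $\Delta$ unmarked neighbors in $G[R]$, add $z$ to $Z$, mark these neighbors, and add the edges from $z$ to them to $F$. Afterwards add all portals to $Z$, and add all edges of $G[R]$ with an unmarked endpoint to $F$. Then $|Z|\le|R|/\Delta+4c$. In the end every node has fewer than $\Delta$ unmarked neighbors, so $F$ has at most $(1+\Delta)|R|$ edges.

The path $P_{up}$ lies in $B_h(u)\subseteq R$. If it has no marked node, then it lies in $F$ and we take $z=p$. Otherwise let $y$ be its first marked node and let $z$ be the node that marked $y$. The part of the path up to $y$ lies in $F$. Hence $d_F(u,z)\le d(u,y)+1$, and $d(z,p)\le1+d(y,p)$.
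\end{proof}

The \emph{sketch} of $R$ consists of its core, of $F$ and $Z$ for $\Delta=\sqrt c$, and of the distances in $G$ between $Z$ and the portals. It has $O(c^{3/2}T)$ tokens, which is within the budget of $R$ by~\eqref{eq:classes}. For $u$ in the core and a portal $p$, the sketch determines
\[
\delta(u,p):=\min_{z\in Z}\big(d_F(u,z)+d(z,p)\big).
\]
We always have $\delta(u,p)\ge d(u,p)$, and $\delta(u,p)\le d(u,p)+2$ if $p\in B_h(u)$. The \emph{table} of $R$ lists the exact distances between its core and its portals. It has $O(c^2T)$ tokens.

\begin{defn}
An estimate $\hat d(u,v)$ is \emph{$\beta$-valid} if $d(u,v)\le\hat d(u,v)\le\max\{d(u,v),6h\}+\beta$.
\end{defn}

\begin{fact}\label{fct:portals}
For all $u,v$ there are $p\in M\cap B_h(u)$ and $q\in M\cap B_h(v)$ such that $d(u,p)+d(p,q)+d(q,v)\le\max\{d(u,v),6h\}$.
\end{fact}

\begin{proof}
If $d(u,v)\ge2h$, take $p$ among the first $h$ and $q$ among the last $h$ nodes of $P_{uv}$. Otherwise any choice gives a sum of at most $h+4h+h$.
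\end{proof}

\subsection{Comparing Two Classes}

Let $V_c$ be the set of nodes whose home has class $c$. Fix two classes $c\ge c'$ that occur. To \emph{compare} them with error $\beta$ means to compute $\beta$-valid estimates $\hat d(u,v)$ for all $u\in V_c$ and $v\in V_{c'}$, such that every $u$ learns $\max_v\hat d(u,v)$ and every $v$ learns $\max_u\hat d(u,v)$.

Our first procedure divides the pairs into blocks, as is common for distributed matrix products, and lets the large regions do the work. The \emph{descriptions} of the regions of class $c'$ are either all sketches or all tables. For tables we read $\delta(v,q)$ as $d(v,q)$.

\begin{algorithm}[H]
\caption{\texttt{Split}$(t)$}\label{alg:split}
\begin{algorithmic}
\State partition the regions of class $c$ into \emph{teams} of $t$ to $2t-1$ regions \Comment{\textit{by a public rule}}
\State partition the regions of class $c'$ into $t$ \emph{batches} of at most $\lceil m_{c'}/t\rceil$ regions
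\For{each team and each $i\in[t]$ in parallel}
\State the $i$-th region of the team (a \emph{worker}) learns
\State\quad (1) the sketches of the team and (2) the descriptions of batch $i$,
\State\quad (3) $d(p,q)$ for all portals $p$ of the team and $q$ of batch $i$
\For{each $u$ in a core of the team and $v$ in a core of batch $i$}
\State $\hat d(u,v)\gets\min_{p,q}\big(\delta(u,p)+d(p,q)+\delta(v,q)\big)$ \Comment{\textit{$p,q$ portals of the homes of $u,v$}}
\EndFor
\EndFor
\State combine the maxima and return them to the homes
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:split}
Let every description have at most $\mu$ tokens, where $\mu=O(c'T^2)$. Suppose that
\[
t\le m_c,\qquad t\le2T/\sqrt c,\qquad m_{c'}\,\mu/t=\tilO(cT^2).
\]
Then \texttt{Split}$(t)$ compares the two classes in $\tilO(T)$ rounds w.h.p. The error is $4$ with sketches and $2$ with tables.
\end{lem}

\begin{proof}
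The triangle inequality gives $\hat d(u,v)\ge d(u,v)$. For the upper bound, insert the portals of Fact~\ref{fct:portals}. Each use of a sketch adds at most $2$.

We check that a worker stays within its budget. Item (1) has $O(tc^{3/2}T)=O(cT^2)$ tokens. Item (2) has at most $m_{c'}\mu/t+\mu=\tilO(cT^2)$ tokens. Item (3) has
\[
O\big(tc\cdot\lceil m_{c'}/t\rceil c'\big)=O\big(c\,(m_{c'}c'+tc')\big)=\tilO(cT^2)
\]
tokens, by~\eqref{eq:classes} and because $tc'\le2T\sqrt c\le2T^2$.

Item (1) is delivered by Lemma~\ref{lem:routing}(b), with one set of workers per team. Item (2) is delivered in the same way, with one set of workers per batch. In both cases a region contributes its sketch or description only once. For item (3), every region of class $c$ sends each of its at most $4c|M|$ values $d(p,q)$ to the workers of its team that need it. There are $O(\log n)$ such workers, as $q$ lies in $O(\log n)$ regions. So Lemma~\ref{lem:routing}(a) applies.

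A worker ends up with one partial maximum for each core node of its team and of its batch. These two vectors are no longer than items (1) and (2). We combine the first kind within each team and the second kind among the workers of each batch, by Lemma~\ref{lem:routing}(c). One worker of each set then sends the entries to the respective homes.
\end{proof}

The second procedure is for the case of few large regions, and it lets the small regions do the work. The large regions send only their sparse subgraphs. The distances from their sets $Z$ are supplied by Lemma~\ref{lem:mssp}.

\begin{algorithm}[H]
\caption{\texttt{Spread}$(\Delta)$}\label{alg:spread}
\begin{algorithmic}
\State every region of class $c$ computes $F$ and $Z$ by Lemma~\ref{lem:sparse} with parameter $\Delta$
\State apply Lemma~\ref{lem:mssp} to the union of the sets $Z$
\State all regions of class $c'$ learn the core, $F$ and $Z$ of every region of class $c$
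\For{each $u\in V_c$ and $v\in V_{c'}$} \Comment{\textit{done by the home of $v$}}
\State $\hat d(u,v)\gets\min_{z\in Z}\big(d_F(u,z)+d(z,v)\big)$ \Comment{\textit{$F,Z$ from the home of $u$}}
\EndFor
\State combine the maxima for $V_c$ and return them to the homes
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:spread}
Suppose that $1\le\Delta\le T$ and $m_c\,c\le\min\{T\Delta,\ c'T/\Delta\}$. Then \texttt{Spread}$(\Delta)$ compares the two classes with error $2$ in $\tilO(T)$ rounds w.h.p.
\end{lem}

\begin{proof}
The sets $Z$ have $O(m_ccT/\Delta)=O(T^2)$ nodes in total, so Lemma~\ref{lem:mssp} applies. The third line concerns $O(m_ccT\Delta)=O(c'T^2)$ tokens, so Lemma~\ref{lem:routing}(b) applies. Likewise $|V_c|=O(c'T^2)$, so the last line is covered by Lemma~\ref{lem:routing}(c) and (a).

Clearly $\hat d(u,v)\ge d(u,v)$. Take $p,q$ from Fact~\ref{fct:portals} and $z$ from Lemma~\ref{lem:sparse}. Then
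\[
\hat d(u,v)\le d_F(u,z)+d(z,p)+d(p,q)+d(q,v)\le\max\{d(u,v),6h\}+2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:additive}}

It suffices to compare each of the $O(\log^2n)$ pairs of classes with error $\beta$ in $\tilO(T)$ rounds. Indeed, a node $v$ with $e(v)<6h$ notices this and finds $e(v)$ by exploring $6h$ hops. Every other node outputs the largest value it has learned, which lies between $e(v)$ and $e(v)+\beta$. So fix classes $c\ge c'$. All case distinctions below depend on public information only.

\paragraph{Error $4$.}
Let $T=\lceil n^{1/3}\rceil$, so that $m_{c'}c'=\tilO(T^2)$. Put $t:=\lceil T\sqrt{c'}/c\rceil$. Then $t\le T/\sqrt c+1\le2T/\sqrt c$.

If $m_c\ge t$, we run \texttt{Split}$(t)$ with sketches. Here $\mu=O(c'^{3/2}T)=O(c'T^2)$, and
\[
\frac{m_{c'}\,\mu}{t}=\tilO\Big(T^3\sqrt{c'}\cdot\frac{c}{T\sqrt{c'}}\Big)=\tilO(cT^2),
\]
as Lemma~\ref{lem:split} requires. If $m_c<t$, then $m_cc<T\sqrt{c'}$. This gives the condition of Lemma~\ref{lem:spread} for $\Delta=\sqrt{c'}$, and we run \texttt{Spread}$(\sqrt{c'})$.

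\paragraph{Error $2$.}
Let $T=\lceil n^{2/5}\rceil$, so that $m_{c'}c'=\tilO(T^{3/2})$.

Suppose first that $c\ge T$. All sketches of class $c'$ together have $\tilO(T^{5/2}\sqrt{c'})=\tilO(cT^2)$ tokens, and we make them known to every region of class $c$. The home of $u$ computes $\hat d(u,v):=\min_q\big(d(u,q)+\delta(v,q)\big)$, where $q$ ranges over the portals of the home of $v$. This is $2$-valid by Fact~\ref{fct:portals}. The maxima for $V_{c'}$ are combined and returned by Lemma~\ref{lem:routing}(c) and (a).

Now suppose that $c<T$, and put $t:=\lceil\sqrt T\,c'/c\rceil\le2\sqrt T\le2T/\sqrt c$. If $m_c\ge t$, we run \texttt{Split}$(t)$ with tables. Here $\mu=O(c'^2T)=O(c'T^2)$, and
\[
\frac{m_{c'}\,\mu}{t}=\tilO\Big(T^{5/2}c'\cdot\frac{c}{\sqrt T\,c'}\Big)=\tilO(cT^2).
\]
If $m_c<t$, then $m_cc<\sqrt T\,c'\le T^{3/2}$. So Lemma~\ref{lem:spread} applies with $\Delta=\sqrt T$. \qed

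\section{Lower Bounds for Exact and Multiplicative Solutions}\label{sec:lb}

Alice and Bob hold matrices $a,b\in\{0,1\}^{r\times k}$. Row $i$ is \emph{hit} if $a_{ij}=b_{ij}=1$ for some $j$. Problem \SOME asks whether some row is hit, and problem \ALL asks whether all rows are hit. These are set disjointness and the Tribes function. Both require $\Omega(rk)$ bits of communication (Lemma~\ref{lem:cc}).

\subsection{Two-Party Simulation}

We use the simulation argument of~\cite{KS20}, which goes back to~\cite{DHKKNPPW12}, in the following general form.

\begin{defn}
An \emph{$(r,k,\ell)$-family} assigns a connected graph $G^{a,b}$ on a fixed node set to every input $a,b\in\{0,1\}^{r\times k}$. Each node has a fixed \emph{level} in $\{0,\dots,\ell\}$, and the levels of adjacent nodes differ by at most $1$. The edges inside level $0$ depend only on $a$, the edges inside level $\ell$ depend only on $b$, and all other edges are fixed. The same goes for the weights.
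\end{defn}

\begin{lem}\label{lem:simulation}
Consider a \HYBRID algorithm on an $(r,k,\ell)$-family with $n$ nodes. Suppose that \SOME or \ALL can be decided with probability $2/3$ from the outputs at level $0$. Then the algorithm takes $\Omega\big(\min\{\ell,\ rk/(n\log^2n)\}\big)$ rounds.
\end{lem}

\begin{proof}
Let the algorithm take $t<\ell/2$ rounds. The players treat all its random bits as public. They maintain that after $j\le t$ rounds, Alice knows the states of the nodes at levels below $\ell-j$ and Bob knows those at levels above $j$. This is true for $j=0$.

Since $j<\ell-j$, every node is known to some player. The players tell each other all global messages sent in round $j+1$, which costs $O(n\log^2n)$ bits. A node at a level below $\ell-j-1$ has all its neighbors at levels below $\ell-j$. Alice therefore knows everything it receives, and she can update its state. The same holds for Bob.

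In the end Alice knows the outputs at level $0$. By Lemma~\ref{lem:cc}, $tn\log^2n=\Omega(rk)$.
\end{proof}

In unweighted graphs it is convenient to control only the distances between two sets of terminals. The next lemma turns a gap in these distances into a gap in the diameter and in the radius.

\begin{defn}\label{def:terminal}
Let $L,g,\tau$ be positive integers. An \emph{$(L,g,\tau)$-terminal graph} is a connected unweighted graph with distinct nodes $u_1,\dots,u_r,v_1,\dots,v_r$ such that
\begin{enumerate}
\item[(i)] $d(u_i,v_j)\ge L$, $d(u_i,u_j)\le L$ and $d(v_i,v_j)\le L$ for all $i,j$,
\item[(ii)] the diameter is at most $L+\tau-g$,
\item[(iii)] every $u_i$ is either \emph{near}, meaning $\max_jd(u_i,v_j)=L$, or \emph{far}, meaning $\max_jd(u_i,v_j)\ge L+g$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:terminal}
Consider an $(r,k,\ell)$-family of $(L,g,\tau)$-terminal graphs with $n_0$ nodes and fixed terminals. Suppose that the near terminals $u_i$ are always those of the hit rows, or always those of the other rows. Then for $n\ge2n_0+4r\tau$, computing the diameter or the radius with additive error $g-1$ takes $\Omega\big(\min\{\ell,\ rk/(n\log^2n)\}\big)$ rounds on unweighted $n$-node graphs of diameter $O(L+\tau)$.
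\end{lem}

\begin{proof}
A \emph{tail} is a pendant path with $\tau$ edges. Note that (i) and (ii) imply $\tau\ge g$.

\emph{Diameter.} Attach a tail to every terminal. Suppose that all $u_i$ are near. Two nodes on tails then have distance at most $L+2\tau$, and so does every other pair by (ii). If some $u_i$ is far, then the ends of two tails have distance at least $L+2\tau+g$.

\emph{Radius.} Take two copies of the graph and attach a tail to every $v_j$ in both. Join the two copies of each $u_i$ by a \emph{bridge} with $2g$ edges. Suppose that $u_i$ is near. The midpoint of its bridge is within $g+L+\tau$ of every tail node. It is within $g+(L+\tau-g)+g$ of every other node. So the radius is at most $L+\tau+g$.

Suppose instead that all $u_i$ are far, and let $w$ be any node. By symmetry, $w$ lies in the first copy with its tails, or in the first half of a bridge including the midpoint. If $w$ is an inner node of the bridge of $u_i$, choose $j$ with $d(u_i,v_j)\ge L+g$ in the original graph. Otherwise choose any $j$. Consider a shortest path from $w$ to the end of the tail of $v_j$ in the second copy. After it enters the second copy for the last time, it has at least $L+\tau$ more edges. So if it crosses a whole bridge, its length is at least $L+\tau+2g$. If it does not, then $w$ is an inner node of the bridge of some $u_i$, and the path enters the second copy at $u_i$ and stays there. Its length is then at least $g+(L+g)+\tau$. Hence the radius is at least $L+\tau+2g$.

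In both constructions, tails and bridges get the level of their terminal, and there are at most $2n_0+4r\tau$ nodes. We reach exactly $n$ nodes by duplicating the leaf of one tail, which changes neither diameter nor radius. With additive error $g-1$, the diameter reveals whether all $u_i$ are near, and the radius reveals whether some $u_i$ is near. Each of these answers \SOME or \ALL, so Lemma~\ref{lem:simulation} applies.
\end{proof}

\subsection{Unweighted Graphs}

Give each row $i$ a distinct name $i_1\dots i_m$ of $m=\lceil\log_2r\rceil$ bits. The set of \emph{columns} is $C:=[k]\cup([m]\times\{0,1\})\cup\{j_A,j_B\}$. Define
\begin{align*}
A_i&:=\{j\in[k]:a_{ij}=1\}\cup\{(x,i_x):x\in[m]\}\cup\{j_A\},\\
B_i&:=\{j\in[k]:b_{ij}=1\}\cup\{(x,1-i_x):x\in[m]\}\cup\{j_B\}.
\end{align*}
Different rows have names that differ in some bit. Therefore
\begin{equation}\label{eq:bits}
A_i\cap B_{i'}\neq\emptyset\quad\Longleftrightarrow\quad i\neq i'\text{ or row $i$ is hit.}
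\end{equation}
Let $H^{a,b}$ be the following bipartite graph between $C$ and the nodes $u_1,\dots,u_r,\hat u,v_1,\dots,v_r,\hat v$. Node $u_i$ is adjacent to $A_i$, node $v_i$ is adjacent to $B_i$, and $\hat u$ and $\hat v$ are adjacent to all columns.

We obtain $G^{a,b}$ by replacing every column with a path of $\ell$ edges that runs from level $0$ to level $\ell$. The nodes $u_i$ and $\hat u$ have level $0$, and their edges go to the first nodes of the paths. The nodes $v_i$ and $\hat v$ have level $\ell$, and their edges go to the last nodes. This is an $(r,k,\ell)$-family.

\begin{lem}\label{lem:base}
$G^{a,b}$ is an $(\ell+2,2,4)$-terminal graph, and $u_i$ is near if and only if row $i$ is hit.
\end{lem}

\begin{proof}
A path from $u_i$ to $v_{i'}$ has at least $\ell+2$ edges. Equality is possible exactly if $A_i$ and $B_{i'}$ share a column. If they do not, the distance is at least $\ell+4$, because the graph is bipartite and all such paths have the parity of $\ell$. With~\eqref{eq:bits}, this proves (iii) and the claim about near terminals. The nodes $u_i$ have a common neighbor on column $j_A$, and the nodes $v_i$ have one on column $j_B$. This completes (i).

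A node at level $x$ is within $x+2$ of $\hat u$ and within $\ell-x+2$ of $\hat v$. Two nodes at levels $x$ and $y$ thus have distance at most $\min\{x+y,\,2\ell-x-y\}+4\le\ell+4$, which is (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The graph $G^{a,b}$ has $O(r+(k+\log r)\ell)$ nodes. For any $1\le\ell\le\sqrt n$, we may therefore apply Lemma~\ref{lem:terminal} with $r=\Theta(n)$ and $k=\Theta(n/\ell)$. It shows that additive error $1$ requires
\begin{equation}\label{eq:tradeoff}
\Omega\Big(\min\Big\{\ell,\ \frac{n}{\ell\log^2n}\Big\}\Big)
\end{equation}
rounds on graphs of diameter $O(\ell)$. Take $\ell=\lfloor\sqrt n/\log n\rfloor$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eps}]
A node with $e(v)\le4/\eps$ finds $e(v)$ in $O(1/\eps)$ rounds of local exploration. For all other nodes, additive error $4$ gives ratio $1+\eps$, so Theorem~\ref{thm:additive} yields the upper bound. For the lower bound, use~\eqref{eq:tradeoff} with $\ell=\Theta(1/\eps)$, chosen so that $\ell\le1/\eps$ and the hard graphs have diameter at most $1/\eps$. On these graphs a $(1+\eps)$-approximation has additive error at most $1$.
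\end{proof}

\subsection{Weighted Graphs}

With weights, the long paths can be made negligible. Let $H$ be a connected unweighted multigraph in which each node belongs to Alice, belongs to Bob, or is \emph{shared}. Each edge belongs to one player, depends only on that player's input, and does not touch nodes of the other player.

To \emph{stretch} $H$, replace every shared node by a path of $\ell$ edges of weight $1$ from level $0$ to level $\ell$. Place Alice's nodes and edges at level $0$ and Bob's at level $\ell$, and give the edges of $H$ weight $n^2$. Pad the graph to $n$ nodes with leaves attached by edges of weight $1$. Contracting all edges of weight $1$ gives back $H$, and there are fewer than $n$ of them. So a node $x$ of the stretched graph that is contracted to $\bar x$ satisfies
\begin{equation}\label{eq:stretch}
n^2e_H(\bar x)\le e(x)\le n^2e_H(\bar x)+n.
\end{equation}
Thus every multiplicative gap in $H$ is preserved up to a factor of $1+1/n$.

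\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
The three upper bounds are given by Lemma~\ref{lem:known-sp}(a), by Lemmas~\ref{lem:weighted-time} and~\ref{lem:weighted-ratio}, and by Lemma~\ref{lem:above-two}.

For the lower bounds with $\alpha<\theta$, we start from $H^{a,b}$. The columns are shared, the nodes $u_i,\hat u$ and their edges belong to Alice, and the nodes $v_i,\hat v$ and their edges belong to Bob. We make one of three additions.

\emph{Diameter.} Alice turns $C$ into a clique. By~\eqref{eq:bits}, every pair other than the pairs $u_i,v_i$ then has distance at most $2$, and $d(u_i,v_i)\le2$ if and only if row $i$ is hit. The diameter is at most $2$ if all rows are hit, and at least $3$ otherwise.

\emph{Radius.} Alice joins $\hat u$ and a new node $x$ to all $u_i$, and attaches a new leaf $y$ to $x$. Only $x$, $y$ and the $u_i$ are within distance $2$ of $y$. Both $x$ and $y$ have distance at least $3$ from $v_1$. Node $u_i$ is within distance $2$ of every node other than $v_i$, and within distance $2$ of $v_i$ if and only if row $i$ is hit. The radius is at most $2$ if some row is hit, and at least $3$ otherwise.

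\emph{Eccentricities.} Bob attaches a leaf to every $v_i$. If row $i$ is hit, then $e(u_i)\le3$, since every column is reached through $j_A$ and $\hat u$. Otherwise $d(u_i,v_i)\ge4$ by parity, so $e(u_i)\ge5$. The outputs of the nodes $u_i$ thus reveal which rows are hit.

In each case we stretch the graph with $r=\Theta(n)$, $k=\Theta(\sqrt n\log n)$ and $\ell=\Theta(\sqrt n/\log n)$. By~\eqref{eq:stretch} and Lemma~\ref{lem:simulation}, every constant ratio $\alpha<\theta$ requires $\Omega(\sqrt n/\log n)$ rounds.

For $\alpha<2$, let $r=k$. Take two cliques $\{u_1,\dots,u_k\}$ and $\{v_1,\dots,v_k\}$, and a node $x$ adjacent to all of their nodes. All nodes are shared and the fixed edges belong to Alice. She adds the edge $\{u_i,v_j\}$ if $a_{ij}=0$, and Bob adds it if $b_{ij}=0$. The diameter is $1$ if no row is hit and $2$ otherwise; this is essentially the graph of~\cite{HP15,KS20}. For the radius, add a node $y$ that is adjacent exactly to the $u_i$. Now only a node $u_i$ can have eccentricity $1$, and it does if and only if row $i$ is not hit. So the radius is $2$ if all rows are hit and $1$ otherwise. Stretching with $k=\Theta((n\log n)^{2/3})$ and $\ell=\Theta((n/\log^2n)^{1/3})$ gives a bound of $\Omega((n/\log^2n)^{1/3})$ rounds for both problems, and hence for eccentricities.
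\end{proof}

\section{Lower Bound for Additive Approximations}\label{sec:lb-additive}

The gap in Lemma~\ref{lem:base} is only $2$, because a missing edge of a dense graph can be replaced by a detour of three edges. Subdividing all input edges would add at least one node per input bit, and Lemma~\ref{lem:simulation} would then give nothing.

Instead we give each player a version of the graph of Abboud and Bodwin~\cite{AB17}. It stores $n^{4/3-o(1)}$ bits in the distances between about $n^{2/3}$ terminals, and each bit changes one distance by a large amount. The other pairs of terminals must not determine the diameter. We therefore add \emph{bypasses} that keep them close without shortening the pairs that store bits.

\paragraph{Routes.}
Let $g,q\ge2$ and $m\ge1$ be integers. Let $\Gamma:=\mathbb Z_{gq}^m$ and $N:=|\Gamma|=(gq)^m$. As in Behrend's construction~\cite{Behrend46}, the pigeonhole principle gives a set $X\subseteq\{0,\dots,q-1\}^m$ of at least $q^m/(mq^2)$ vectors of equal Euclidean norm. For $x,x_1,\dots,x_g\in X$,
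\begin{equation}\label{eq:convex}
x_1+\dots+x_g=gx\text{ in }\Gamma\quad\Longrightarrow\quad x_1=\dots=x_g=x.
\end{equation}
Indeed, all coordinates on both sides are below $gq$. So the equation holds over the integers, and strict convexity of the Euclidean ball applies.

For every \emph{stage} $i\in[2g]$, every $s\in\Gamma^2$ and every \emph{label} $x\in X$ there is a \emph{tube}, which is a path with $g$ edges from an entry to an exit. The tube \emph{starts} at $s$. It \emph{leads} to $s+(x,0)$ if $i$ is odd, and to $s+(0,x)$ if $i$ is even. We merge the entries of all tubes of stage $1$ that start at $s$ into one node $\mathrm{in}(s)$. We merge the exits of all tubes of stage $2g$ that lead to $t$ into one node $\mathrm{out}(t)$.

For $s\in\Gamma^2$ and $x,y\in X$, the \emph{route} $(s,x,y)$ consists of one tube per stage. The first starts at $s$, each further tube starts where the previous one leads, and the labels are $x,y,x,y,\dots$. Thus the route leads to $s+(gx,gy)$. Its \emph{switches} are the $2g-1$ edges from the exit of one of its tubes to the entry of the next. Two consecutive tubes determine the route, so no two routes share a switch.

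\paragraph{The Graph.}
Assume $|X|\ge2$ and fix $x_0\in X$. A route is \emph{permanent} if $x=x_0$ or $y=x_0$. Every tube lies on a permanent route. We index the rows of $a$ and $b$ by $s\in\Gamma^2$ and the columns by $(x,y)\in(X\setminus\{x_0\})^2$. Let $L:=2N+2g^2+2g-1$. The graph $J^{a,b}$ has the following parts.
\begin{itemize}
\item Each player has a copy of all tubes and of the switches of all permanent routes. For any other route $(s,x,y)$, Alice's copy has its switches if and only if $a_{s,(x,y)}=0$. Bob's copy depends on $b$ in the same way.
\item There are terminals $u_s$ and $v_t$ for $s,t\in\Gamma^2$. Paths with $N$ edges run from $u_s$ to both copies of $\mathrm{in}(s)$, and from both copies of $\mathrm{out}(t)$ to $v_t$.
\item For $j\in\{1,2\}$ and $z\in\Gamma$ there is a \emph{bypass}, which is a path with $L-2g$ edges. Paths with $g$ edges run to its first node from every $u_s$ with $s_j=z$. Paths with $g$ edges also run from its last node to every $v_t$ with $t_j-z\notin gX$, where $gX:=\{gx:x\in X\}$.
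\item Paths with $g$ edges run from a node $\hat u$ to every $u_s$, and from every $v_t$ to a node $\hat v$.
\end{itemize}
Alice's copy has level $0$ and Bob's has level $2N$. The terminals and the parts in the last two items have level $N$, and the paths with $N$ edges pass through the levels in between. This is an $(N^2,(|X|-1)^2,2N)$-family. The tubes have $O(g^2N^3)$ nodes in total, and the same bound holds for every other part.

\begin{lem}\label{lem:routes}
$J^{a,b}$ is an $(L,g,L+5g)$-terminal graph, and $u_s$ is far if and only if row $s$ is hit.
\end{lem}

\begin{proof}
Orient all edges in the direction in which they were described. We can assign heights such that every edge rises by exactly $1$, where $\hat u$, the $u_s$, the $v_t$ and $\hat v$ have heights $-g$, $0$, $L$ and $L+g$. A path from $u_s$ to $v_t$ that takes $j$ edges downwards has length $L+2j$. Terminals of the same kind have distance at most $2g\le L$ through $\hat u$ or $\hat v$. This proves (i). Thanks to the permanent routes, every node is reached from $\hat u$ by a rising path. So the diameter is at most $2L+4g$, which is (ii).

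Now fix $s$ and $t$. If $t_j-s_j\notin gX$ for some $j$, then a bypass gives $d(u_s,v_t)=L$. Otherwise $t=s+(gx,gy)$ for a unique route $(s,x,y)$. If some copy has its switches, then again $d(u_s,v_t)=L$. Neither copy has them exactly if the route is not permanent and $a_{s,(x,y)}=b_{s,(x,y)}=1$. It remains to show that $d(u_s,v_t)\ge L+g$ in this case.

Suppose that a simple path $P$ from $u_s$ to $v_t$ takes fewer than $g$ edges downwards. Apart from the switches, the graph is made of paths with at least $g$ edges whose inner nodes have degree $2$. Hence $P$ takes each of these completely and upwards, or not at all. In particular, $P$ avoids $\hat u$ and $\hat v$, and it ends at the first terminal $v_{t'}$ that it reaches. No bypass attached to $u_s$ is attached to $v_t$. So $P$ runs through one player's copy and uses one tube per stage.

A switch only joins a tube that leads to some point of $\Gamma^2$ with a tube that starts at the same point. Therefore each tube on $P$ starts where the previous one leads. The labels of the odd stages thus sum to $gx$, and those of the even stages sum to $gy$. By~\eqref{eq:convex}, $P$ uses exactly the tubes of the route $(s,x,y)$. All switches of this route are missing, so $P$ takes at least one edge downwards between any two consecutive tubes. This makes $2g-1\ge g$ edges, a contradiction. Hence $d(u_s,v_t)\ge L+2g$.
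\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb-additive}]
Let $g:=\beta+2$ and $\Lambda:=2^{\sqrt{\log n\log g}}$, with logarithms to base $2$. We have $r=N^2$ and $\tau=L+5g=O(N+g^2)$. So there is an absolute constant $\kappa\ge1$ such that Lemma~\ref{lem:terminal} applies to $J^{a,b}$ whenever $\kappa g^2N^3\le n$.

Let $m:=\lceil\sqrt{\log n/\log g}\,\rceil$, and let $q$ be the largest integer with $\kappa g^2(gq)^{3m}\le n$. Then
\[
g\le\Lambda,\qquad m\le2^m\le g^m\le\Lambda^2,\qquad q\le n^{1/m}\le\Lambda.
\]
For small $\eta$ and large $n$, $\Lambda$ is at most an arbitrarily small power of $n$. In particular $q\ge2$. By maximality of $q$ we have $\kappa g^2(2gq)^{3m}>n$, and so $N\ge n^{1/3}/\Lambda^{O(1)}$. It follows that
\[
|X|\ge\frac{N}{g^m\,m\,q^2}\ge\frac{n^{1/3}}{\Lambda^{O(1)}}\ge2.
\]
By Lemmas~\ref{lem:terminal} and~\ref{lem:routes}, additive error $\beta\le g-1$ requires
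\[
\Omega\Big(\min\Big\{N,\ \frac{N^2(|X|-1)^2}{n\log^2n}\Big\}\Big)\ge\frac{n^{1/3}}{\Lambda^{O(1)}}
\]
rounds, where we used $\log n=O(\Lambda)$.
\end{proof}

\appendix

\section{Results from the Literature}\label{apx:tools}

\begin{lem}[Token dissemination, Theorem 2.1 in~\cite{AHKSS20}]\label{lem:dissemination}
If there are $k$ tokens and each node holds at most $\ell$ of them, then all nodes can learn all tokens in $\tilO(\sqrt k+\ell)$ rounds of the \HYBRID model w.h.p.
\end{lem}

\begin{lem}[Network decomposition~\cite{LS93}]\label{lem:ls}
In $O(\log^2n)$ rounds of the \LOCAL model, one can w.h.p.\ partition the nodes of a graph into clusters and color the clusters with $O(\log n)$ colors, such that adjacent clusters have different colors and any two nodes of a cluster are within $O(\log n)$ hops in the graph.
\end{lem}

\begin{lem}[Shortest paths]\label{lem:known-sp}
The following holds on weighted graphs in the \HYBRID model.
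\begin{enumerate}
\item[(a)] Every node can learn its exact distance to all nodes in $\tilO(\sqrt n)$ rounds w.h.p.\ (Theorem 1.1 in~\cite{KS20}).
\item[(b)] For constant $\eps>0$ and a source $s$, every node $v$ can learn a $(1+\eps)$-approximation $\tilde d(s,v)$ of $d(s,v)$ in $\tilO(1)$ rounds (Theorem 13 in~\cite{CHLS24}).
\end{enumerate}
\end{lem}

\begin{lem}[Communication complexity]\label{lem:cc}
Let Alice hold $a\in\{0,1\}^{r\times k}$ and let Bob hold $b\in\{0,1\}^{r\times k}$. A public-coin protocol with success probability $2/3$ needs $\Omega(rk)$ bits to compute $\bigvee_i\bigvee_j(a_{ij}\wedge b_{ij})$~\cite{KS92,Razborov92}. The same bound holds for $\bigwedge_i\bigvee_j(a_{ij}\wedge b_{ij})$~\cite{JKS03}.
\end{lem}

The second bound is often quoted for $r=k$. For arbitrary $r$ and $k$ it is also a special case of the linear lower bound for read-once formulas of constant depth~\cite{JKR09,LS10}.

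\section{Ratios Above Two}

For completeness we derive the last item of Theorem~\ref{thm:weighted}. The argument is the pseudo-center method of~\cite{CG20,ACDEV20}, run with Lemma~\ref{lem:known-sp}(b).

\begin{lem}\label{lem:above-two}
For constant $\alpha>2$, an $\alpha$-approximation of all eccentricities of a weighted graph can be computed in $\tilO(1)$ rounds w.h.p.
\end{lem}

\begin{proof}
Choose $\eps>0$ with $2(1+\eps)^2\le\alpha$, and let $C_1:=V$. While $C_i\neq\emptyset$, sample each node of $C_i$ into a set $S_i$ with probability $\min\{1,\xi\ln n/|C_i|\}$. W.h.p.\ $|S_i|=O(\log n)$. Compute approximate distances from all nodes of $S_i$. Find $\rho_i:=\max_w\min_{s\in S_i}\tilde d(s,w)$ and a node $w_i$ that attains it. Then compute approximate distances from $w_i$ and set
\[
C_{i+1}:=\{v\in C_i:(1+\eps)\,\tilde d(w_i,v)<\rho_i\}.
\]
Every node of $C_{i+1}$ is strictly closer to $w_i$ than every node of $S_i$. W.h.p., for every node $w$, the sample contains one of the $\lceil|C_i|/2\rceil$ nodes of $C_i$ closest to $w$. Hence $|C_{i+1}|\le|C_i|/2$, and there are $O(\log n)$ iterations.

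Node $v$ outputs $\min_i\big(\rho_i+\max_{s\in S_i}\tilde d(s,v)\big)$. By the triangle inequality this is at least $e(v)$. In the iteration that removes $v$, we have $\rho_i\le(1+\eps)\tilde d(w_i,v)\le(1+\eps)^2e(v)$. So the output is at most $2(1+\eps)^2e(v)$.
\end{proof}

\end{document}
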